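\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ssp}{\mathcal{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Cost of Client Unavailability in Strongly Convex Federated Learning with Unlimited Local Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Cost of Client Unavailability}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) methods that cache client updates, such as MIFA and FedAR, are analyzed under the condition that, in round $t$, no client has been absent for more than $t_0+t/b$ rounds. We ask how fast FL can converge under such absences. We consider $N\ge2$ clients with smooth, strongly convex losses of condition number $\kappa$, exact gradients, unrestricted dimension, and span algorithms with unlimited local computation. For \emph{every} fixed availability schedule and every horizon, we determine the normalized minimax squared error exactly: it is the reciprocal of the value of an explicit semidefinite program. A new algorithm with exact local solves attains it, and quadratic losses give the matching lower bound. If client $i$ has its own parameter $b_i$, an online version has error $T^{-\gamma+o(1)}$, where $\frac1N\sum_i\cosh\big(\frac\gamma2\ln\frac{b_i}{b_i-1}\big)=\frac{\kappa+1}{\kappa-1}$. This exponent is always optimal within a factor $2\sqrt2$. It is exactly optimal when an even number of clients share one $b$ and the others have bounded absences. In particular, for even $N$ and a common $b$, the rate $\mathcal O(1/T)$ is attainable if and only if $b\ge(\sqrt\kappa+1)^2/(4\sqrt\kappa)$, so FedAR's condition $b>2$ is not enough. We also find the exact linear rate of the best fixed order in which clients can return one at a time.
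\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that stay with its clients \cite{fedavg}. In each round it sends out the model, the clients work on it locally, and it combines their replies. Communication is usually the scarce resource, so methods are compared by their error after a given number of rounds.

Clients are often unreachable, some of them for long periods. A common response is to keep each client's last update and reuse it. MIFA \cite{mifa} does this when absences in round $t$ are at most $t_0+t/b$, with $b=40\kappa^{3/2}$ and $\kappa$ the condition number. FedAR, by Jiang et al.\ \cite{fedar}, adds age-dependent weights and states an $\mathcal O(1/T)$ rate for every $b>2$, whatever the value of $\kappa$. The two conditions are far apart. Neither reflects how many clients are slow, or whether they return together or in turn.

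Our goal is to find the best guarantee that a given pattern of absences permits. We remove the other obstacles: gradients are exact, and clients may compute as much as they like. The answer is governed by one positive weight per client. A weight can grow only when its client is available, and the weights must stay close together, to a degree set by $\kappa$. The minimax error is determined by how large they can become. For smooth, strongly convex losses and span algorithms (Section 3), our contributions are as follows:
\begin{itemize}
\item We determine the minimax error for every fixed schedule and horizon, with no gap in the constant (Theorems 1 and 2). The upper bound comes from a new algorithm, FedCW, which uses exact local solves and exchanges one vector each way with each available client. The lower bound uses quadratic losses that depend on the schedule.
\item For absences $t_0+t/b_i$, we give an explicit convergence exponent that is attained online. It is optimal within a factor $2\sqrt2$ for all $b_1,\dots,b_N$, and exactly optimal for an even number of identical stragglers (Theorem 3). For large $\kappa$ it is governed by a root mean square of the absence lengths. It also shows that FedAR's noise-free guarantee cannot hold, with dimension-free constants, for all $b>2$.
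\item Among schedules with one client per round, we show that the cyclic order has the best linear rate, and we compute that rate (Theorem 4).
\end{itemize}

\section{Related Work}

Cached updates are used by MIFA \cite{mifa}, FedAR \cite{fedar} and FedStale \cite{fedstale}, and recent work treats non-stationary random availability \cite{xiang}. MIFA's upper bound contains a term of order $\tau_{max}^2/T^2$, which does not vanish when the longest absence $\tau_{max}$ is proportional to $T$. Its lower bound concerns gradient noise and is zero for exact gradients. Mishchenko et al.\ \cite{dave} allow arbitrary delays and obtain an unaccelerated contraction per epoch, where an epoch requires all workers to report.

Sharp results are known for special schedules. With full participation, Arjevani and Shamir \cite{as} split Nesterov's chain quadratic between two groups of clients and show that order $\sqrt\kappa\ln(1/\epsilon)$ rounds are needed; see also \cite{scaman}. Peaceman--Rachford splitting, known in FL as FedSplit, contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round \cite{gb,fedsplit}. The case of Theorem 3 in which all clients share one $b$ can be derived from these works by counting rounds. For deterministic methods that visit one client at a time, Woodworth and Srebro \cite{ws} show that order $N\sqrt\kappa\ln(1/\epsilon)$ visits are needed. Gradient sliding \cite{sliding} lets two parts of an objective be queried at different frequencies, with optimal orders of complexity. To our knowledge, no earlier result gives the minimax error of a general schedule. Table~\ref{tab:compare} summarizes the comparison.

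Our tools have several precedents. Semidefinite programs and quadratic constraints were used to analyze first-order methods in \cite{pep,iqc}, and exact minimax values are known for a single function or operator \cite{dt,parkryu}. Maintaining a quadratic inequality that the solution must satisfy is the idea of geometric descent \cite{geo}. Condition \eqref{eq:adm} below has the form of the matrix cube relaxation \cite{cube}, whose interpretation through operators is due to Helton, Klep and McCullough \cite{hkm}.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & Schedule & Noise-free result\\
\midrule
MIFA \cite{mifa} & absences $t_0+t/(40\kappa^{3/2})$ & upper bound\\
Delay-tolerant method \cite{dave} & arbitrary & unaccelerated upper bound\\
Splitting and chains \cite{as,scaman,fedsplit} & all clients together & optimal linear rate\\
Finite sums \cite{ws} & one client at a time & order of the complexity\\
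This paper & any fixed schedule & exact minimax error\\
\bottomrule
\end{tabular}
\caption{Results for smooth, strongly convex losses. The algorithm classes differ between rows; ours is defined in Section 3.1.}
\label{tab:compare}
\end{table}

\section{Problem Setup}

A server and $N\ge2$ clients minimize
\[
f(w)=\frac1N\sum\nolimits_{i=1}^Nf_i(w),\qquad w\in\R^d,
\]
starting from the model $0$. Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$. Let $w_*$ be the minimizer of $f$. We measure the size of an instance by
\[
R^2=\|w_*\|^2+\frac{D}{\mu L},\qquad D=\frac1N\sum\nolimits_i\|\nabla f_i(w_*)\|^2,
\]
where $D$ is the heterogeneity measure of \cite{mifa,fedar}. The \emph{error} of an output $\hat w$ is $\|\hat w-w_*\|^2/R^2$. The gap $f(\hat w)-f(w_*)$ lies between $\mu R^2/2$ and $LR^2/2$ times the error, so all exponents below apply to it as well.

\subsection{Schedules and Algorithms}

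A \emph{schedule} $\A$ lists the sets $\A(1),\dots,\A(T)$ of available clients. These sets may be empty. Let $s_i(t)$ be the last round up to $t$ in which client $i$ is available, or $0$ if there is none. Its number of inactive rounds is $\tau(i,t)=t-s_i(t)$.

For a subspace $\Ssp\subseteq\R^d$, let $\mathrm{cl}_i(\Ssp)$ be the smallest subspace that contains $\Ssp$ and is mapped into itself by $\nabla f_i$. It contains everything client $i$ can reach from $\Ssp$ by any number of local gradient steps, including their limits. Put
\[
\Ssp_0=\{0\},\qquad \Ssp_t=\Ssp_{t-1}+\sum\nolimits_{i\in\A(t)}\mathrm{cl}_i(\Ssp_{t-1}).
\]
A \emph{span algorithm} is any procedure, possibly randomized, whose output lies in $\Ssp_T$. This adapts the model of \cite{as} to partial availability. It includes FedAvg, MIFA and FedAR with any weights, cutoff, learning rates, number of local steps and averaging of iterates. It also allows momentum, control variates, proximal steps and computation while offline.

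\subsection{Motivation}

Let $h=\ln\frac b{b-1}$, and suppose all clients appear only in the rounds $\lceil e^{jh}\rceil$, $j\ge0$. Then $\tau(i,t)\le t/b$, yet $T$ rounds contain at most $1+(\ln T)/h$ exchanges. A linear rate per exchange becomes a power of $T$. This example suggests the following:
\begin{itemize}
\item The constant in a linear rate becomes the exponent of $T$. Complexity bounds that hold up to constant factors therefore cannot locate the threshold for $\mathcal O(1/T)$.
\item When clients return at different times there are no common exchanges to count. We need a measure of progress for a whole schedule.
\end{itemize}
The next section constructs this measure.

\section{FedCW Algorithm}

\emph{Fed}erated learning with \emph{C}onfidence \emph{W}eights (FedCW) stores one vector and one weight per client. Define
\[
\chi=\frac{\kappa+1}{\kappa-1},\qquad \Phi_i(w)=\chi w-\frac{2}{L-\mu}\nabla f_i(w).
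\]
The map $\Phi_i/\chi$ is a gradient step of length $2/(L+\mu)$, which is $\chi^{-1}$-Lipschitz. Hence $\Phi_i$ is nonexpansive. For a tuple $z=(z_1,\dots,z_N)$ of vectors and $\Lambda\in(0,\infty)^N$, put
\[
m(z)=\frac1{\chi N}\sum_iz_i,\qquad q_i(z)=\|z_i\|^2-\|m(z)\|^2,\qquad Q_\Lambda=\sum_i\Lambda_iq_i .
\]
The server's table $\hat z$ estimates $z^*=(\Phi_1(w_*),\dots,\Phi_N(w_*))$. Since $m(z^*)=w_*$, its model is $m(\hat z)$.

We identify a symmetric $N\times N$ matrix $Z$ with the form $Z(z)=\sum_{k,l}Z_{kl}\ip{z_k}{z_l}$. Thus $q_i$, $Q_\Lambda$ and $m^2:z\mapsto\|m(z)\|^2$ are $N\times N$ matrices that do not depend on $d$.

\subsubsection{Confidence Weights.}
Start from $\Lambda(0)=\mathbf 1$ and write $\lambda_{it}=\Lambda_i(t)-\Lambda_i(t-1)$. We call $\Lambda(0),\dots,\Lambda(T)$ \emph{admissible} if, in every round, $\lambda_{it}\ge0$, $\lambda_{it}=0$ for $i\notin\A(t)$, and there are matrices $Z_{it}$, $i\in\A(t)$, with
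\begin{equation}\label{eq:adm}
Z_{it}\succeq0,\qquad Z_{it}+\lambda_{it}q_i\succeq0,\qquad \sum\nolimits_{i\in\A(t)}Z_{it}\preceq Q_{\Lambda(t-1)} .
\end{equation}
In words, the server divides its current form among the available clients, and each share must absorb the negative part of that client's increment. Let $H(\Lambda)$ and $\bar\Lambda$ be the harmonic and arithmetic means of the weights. The \emph{value} of the schedule is
\begin{equation}\label{eq:value}
V(\A)=\max_{\text{admissible}}P(\Lambda(T)),\qquad P(\Lambda)=\frac{\chi^2H(\Lambda)-\bar\Lambda}{\chi^2-1}.
\end{equation}
This is a semidefinite program, and the maximum is attained (Appendix C). Constant weights are admissible, so $V(\A)\ge1$.

\subsubsection{Local Update.}
If $\lambda_{it}>0$, Lemma 3 computes a number $\theta_{it}\in(-1,1)$ from $Z_{it}$ and $\lambda_{it}$. Client $i$ receives $\theta_{it}$ and the vector $m(\hat z)-\theta_{it}\hat z_i$. It solves
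\begin{equation}\label{eq:local}
y_i=m(\hat z)+\theta_{it}\big(\Phi_i(y_i)-\hat z_i\big)
\end{equation}
and returns $\Phi_i(y_i)$, from which the server recovers $y_i$. The right side of \eqref{eq:local} is a contraction in $y_i$. The solution is therefore unique and is a limit of local gradient steps.

\subsubsection{Global Model Update.}
The server replaces $\hat z$ by the minimum-norm minimizer of the quadratic
\begin{equation}\label{eq:global}
G_t(z)=Q_{\Lambda(t-1)}(z-\hat z)+\sum_{i:\,\lambda_{it}>0}\lambda_{it}\big(\|z_i-\Phi_i(y_i)\|^2-\|m(z)-y_i\|^2\big).
\end{equation}
This step can also revise the entries of absent clients. Algorithm 1 collects the steps.

\begin{algorithm}[t]
\caption{FedCW}
\textbf{Input:} $\mu$, $L$, $N$, and admissible weights with their matrices $Z_{it}$\\
\textbf{Output:} the model $\hat w=m(\hat z)$
\begin{algorithmic}[1]
\STATE $\hat z\gets0$
\FOR{$t=1,\dots,T$}
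\STATE each client $i$ with $\lambda_{it}>0$ solves \eqref{eq:local} and returns $\Phi_i(y_i)$
\STATE $\hat z\gets$ the minimum-norm minimizer of \eqref{eq:global}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first treat arbitrary schedules and then evaluate $V(\A)$ on two families.

\subsection{Arbitrary Schedules}

\noindent\textbf{Assumption 1: Losses.} There are $N\ge2$ clients. Each $f_i$ is $L$-smooth and $\mu$-strongly convex with $L>\mu>0$, and gradients are exact.

\medskip
\noindent\textbf{Theorem 1:} Under Assumption 1, for every schedule and every admissible sequence of weights, FedCW is a span algorithm and
\[
P(\Lambda(T))\,\|\hat w-w_*\|^2\le R^2 .
\]
With optimal weights, its error is at most $1/V(\A)$.

\medskip
\noindent\textbf{Theorem 2:} For every $N\ge2$, $L>\mu>0$ and schedule $\A$ of length $T$, there are quadratic losses on $\R^{2N(T+1)}$ that satisfy Assumption 1, have $R>0$, and obey
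\[
\|w-w_*\|^2\ge\frac{R^2}{V(\A)}\qquad\text{for all }w\in\Ssp_T .
\]
Hence the minimax error of span algorithms on the schedule $\A$ is exactly $1/V(\A)$.

\medskip
\noindent\textbf{Remark 1.} With unlimited local computation, quadratics are thus a worst case for every schedule. The lower bound holds even if the algorithm knows the schedule in advance, and the optimal weights may use that knowledge. The losses are chosen after the schedule, as guarantees for arbitrary availability must allow. If the losses are fixed first and availability is then drawn at random, faster expected rates are possible \cite{ws}.

\subsection{Absences Proportional to Elapsed Time}

\noindent\textbf{Assumption 2: Absences.} For all $i$ and $t$, $\tau(i,t)\le t_0+t/b_i$. Here $t_0\ge0$ and $b_i\in(1,\infty]$, and at least one $b_i$ is finite.

\medskip
Put $h_i=\ln\frac{b_i}{b_i-1}$, with $h_i=0$ if $b_i=\infty$, and $h_{max}=\max_ih_i$. Let $\gamma>0$ be the unique solution of
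\begin{equation}\label{eq:gamma}
\frac1N\sum_{i=1}^N\cosh\frac{\gamma h_i}{2}=\frac{\kappa+1}{\kappa-1}.
\end{equation}
Let $\Err_T$ be the minimax error of span algorithms over all dimensions, losses and schedules that satisfy Assumptions 1 and 2. The algorithm knows $N,\mu,L,T,t_0$ and the $b_i$, but learns $\A(t)$ only in round $t$.

\medskip
\noindent\textbf{Theorem 3:} The following hold, where $o(1)$ refers to $T\to\infty$ with the other parameters fixed.
\begin{enumerate}
\item[(i)] $\Err_T\le T^{-\gamma+o(1)}$. If all $b_i$ are finite and $n=(t_0+1)\max_ib_i$, then
\[
\Err_T\le e^{\gamma h_{max}}(1+T/n)^{-\gamma}.
\]
\item[(ii)] $\Err_T\ge T^{-2\sqrt2\,\gamma-o(1)}$.
\item[(iii)] Suppose an even number $k$ of clients have $b_i=b<\infty$ and the others have $b_i=\infty$. With $h=\ln\frac b{b-1}$,
\[
\Err_T\ge\frac{e^{-\gamma h}}{N}\,T^{-\gamma},\qquad \gamma=\frac4h\operatorname{arsinh}\sqrt{\frac{N}{k(\kappa-1)}} .
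\]
\end{enumerate}

\noindent\textbf{Remark 2.} As $\kappa\to\infty$, \eqref{eq:gamma} gives
\[
\gamma\sim\frac{4}{\sqrt{\kappa\cdot\frac1N\sum_ih_i^2}} .
\]
By (i) and (ii), the root mean square of the $h_i$ is the right statistic in this regime. A synchronous method that waits for every client pays $h_{max}$ instead. No span algorithm can in general replace the root mean square by the mean.

\medskip
\noindent\textbf{Remark 3.} Let $N$ be even and let all $b_i$ equal $b$. Then $\Err_T=\Theta(T^{-\gamma})$ with
\[
\gamma=2\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big/\ln\frac b{b-1}.
\]
So $\mathcal O(1/T)$ is attainable exactly when $b\ge(\sqrt\kappa+1)^2/(4\sqrt\kappa)$, and $\mathcal O(1/T^2)$ exactly when $b\ge(\sqrt\kappa+1)/2$.

Now take FedAR with its parameter $\rho=0$ and exact gradients. Its variance assumption holds with $\sigma=0$, and Theorem 1 of \cite{fedar} asserts $\mathcal O(R^2/T^2)$ for every $b>2$. For $2<b<(\sqrt\kappa+1)/2$, this fails for any constant that is uniform over losses and dimensions. No change of weights or learning rates can restore it. The hard schedule has every client present in round 1 and never reaches FedAR's cutoff.

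\subsection{One Client at a Time}

Let $\delta>0$ be the unique solution of
\begin{equation}\label{eq:delta}
\frac{\sinh(N\delta/2)}{N\sinh(\delta/2)}=\frac{\kappa+1}{\kappa-1}.
\end{equation}

\noindent\textbf{Theorem 4:} Let $T\ge N\ge2$. Every schedule with $|\A(t)|\le1$ for all $t$ has $V(\A)\le Ne^{\delta T}$. The cyclic schedule $1,2,\dots,N,1,2,\dots$ has $V(\A)\ge e^{\delta(T-N+1)}$.

\medskip
\noindent\textbf{Remark 4.} In the long run, one cyclic pass lowers the logarithm of the minimax error by $N\delta$. A round of FedSplit lowers that of its error bound by $2\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. The ratio tends to $\sqrt{3N^2/(N^2-1)}$ as $\kappa\to\infty$. With many clients and large $\kappa$, a pass in which they return in turn is thus worth about $\sqrt3$ rounds in which they return together.

The proofs of Theorems 1 to 4 are in the Appendix.

\section{Evaluations}

Table~\ref{tab:numbers} evaluates the formula of Theorem 3(iii) at $b=3$, a value that FedAR's condition allows. When all clients are stragglers, the rate $1/T$ is already out of reach at $\kappa=100$. At $\kappa=10^4$, it is out of reach even when only one client in a hundred is a straggler.

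In the other direction, MIFA's condition is much stronger than necessary for a method with exact gradients and exact local solves. At $\kappa=100$ it sets $b=40{,}000$, whereas FedCW attains $\mathcal O(1/T)$ as soon as $b\ge3.025$.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Fraction of stragglers $k/N$ & $1$ & $0.1$ & $0.01$\\
\midrule
$\kappa=10^2$ & $0.990$ & $3.08$ & $8.73$\\
$\kappa=10^4$ & $0.099$ & $0.312$ & $0.985$\\
\bottomrule
\end{tabular}
\caption{The minimax exponent $\gamma$ for $b=3$ and even $k$.}
\label{tab:numbers}
\end{table}

\section{Conclusion}

For smooth, strongly convex FL with exact gradients and unlimited local computation, we found the minimax error of span algorithms on every fixed availability schedule. The formula shows how long absences may be before a given rate becomes impossible. For general $b_1,\dots,b_N$, our closed-form exponent is proved optimal only within a factor $2\sqrt2$. Closing that gap remains open, as do exact values with gradient noise or a bounded number of local steps.

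\appendix

\section{Preliminary Lemmas}

Write $u_i(t)=\ln\Lambda_i(t)$ and $\phi(x)=\cosh x-1$. Define $r>0$ by $\phi(r)=N(\chi-1)$. We call $u\in\R^N$ \emph{balanced} if there is a \emph{center} $c\in\R$ with
\[
\sum\nolimits_i\phi(u_i-c)\le N(\chi-1).
\]
Every coordinate is then within $r$ of $c$. Since $\phi$ is even and convex,
\begin{equation}\label{eq:pair}
\phi(x-c)+\phi(x'-c)\ge2\phi\big((x-x')/2\big).
\end{equation}

\noindent\textbf{Lemma 1.}
(a) $Q_\Lambda(z)\ge N(\chi^2-1)P(\Lambda)\|m(z)\|^2$, with equality if $\Lambda_iz_i$ does not depend on $i$.
(b) $Q_\Lambda\succeq0$ if and only if $\ln\Lambda$ is balanced.
(c) $Q_{\mathbf 1}\succ0$ and $Q_{\mathbf 1}(z^*)=N(\chi^2-1)R^2$.

\begin{proof}
(a) Cauchy--Schwarz gives
\[
\sum\nolimits_i\Lambda_i\|z_i\|^2\ge\frac{\|\sum_iz_i\|^2}{\sum_i\Lambda_i^{-1}}=N\chi^2H(\Lambda)\|m(z)\|^2,
\]
with the stated equality case. Subtract $N\bar\Lambda\|m(z)\|^2$.

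(b) By (a), $Q_\Lambda\succeq0$ if and only if $\bar\Lambda\le\chi^2H(\Lambda)$. Moreover,
\[
\min_c\frac1N\sum\nolimits_i\cosh(\ln\Lambda_i-c)=\sqrt{\bar\Lambda/H(\Lambda)}.
\]

(c) We have $Q_{\mathbf 1}(z)\ge(1-\chi^{-2})\sum_i\|z_i\|^2$. Since $\sum_i\nabla f_i(w_*)=0$,
\[
Q_{\mathbf 1}(z^*)=N(\chi^2-1)\|w_*\|^2+\frac{4ND}{(L-\mu)^2}.
\]
Finally, $\chi^2-1=4\mu L/(L-\mu)^2$. \qed
\end{proof}

A \emph{hybrid} of round $t$ is a vector whose $i$th coordinate is either $u_i(t-1)$ or $u_i(t)$, for each $i$.

\medskip
\noindent\textbf{Lemma 2.}
(a) For admissible weights, every hybrid is balanced, $u_i(t)-u_i(t-1)\le4r$, and $P(\Lambda(T))\le N\min_i\Lambda_i(T)$.
(b) Conversely, matrices satisfying \eqref{eq:adm} exist in round $t$ if, for some $c$, the numbers
\[
k_i=\max\{\cosh(u_i(t-1)-c),\ \cosh(u_i(t)-c)\}
\]
satisfy $\sum_{i=1}^Nk_i\le N\chi$.

\begin{proof}
(a) For $S\subseteq\A(t)$, condition \eqref{eq:adm} gives
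\[
Q_{\Lambda(t-1)}+\sum_{i\in S}\lambda_{it}q_i\succeq\sum_{i\in\A(t)\setminus S}Z_{it}+\sum_{i\in S}(Z_{it}+\lambda_{it}q_i)\succeq0 .
\]
So hybrids are balanced, by Lemma 1(b). Fix $j\ne i$. Both $u_i(t-1)$ and $u_i(t)$ occur in a hybrid together with $u_j(t-1)$, so both are within $2r$ of it. For the last claim, $\bar\Lambda\ge H(\Lambda)$ gives $P(\Lambda)\le H(\Lambda)\le N\min_i\Lambda_i$.

(b) Let $a=e^c$. For $z\in\R^N$, $m=m(z)$ and $x\in\{\Lambda_i(t-1),\Lambda_i(t)\}$,
\[
x\,q_i(z)-2az_im+2ak_im^2=x\Big(z_i-\frac{am}x\Big)^2+2a\big(k_i-\cosh(\ln x-c)\big)m^2\ge0 .
\]
For every $i$, let $Z_{it}$ be this form at $x=\Lambda_i(t-1)$. Then $Z_{it}\succeq0$ and $Z_{it}+\lambda_{it}q_i\succeq0$. Also,
\[
\sum\nolimits_{i=1}^NZ_{it}=Q_{\Lambda(t-1)}-2a\Big(N\chi-\sum\nolimits_ik_i\Big)m^2\preceq Q_{\Lambda(t-1)} .
\]
Discard the terms with $i\notin\A(t)$. \qed
\end{proof}

\noindent\textbf{Lemma 3.} Suppose $\lambda>0$, $Z\succeq0$ and $Z+\lambda q_i\succeq0$. Then there is $\theta\in(-1,1)$ such that, for every tuple $e$ of vectors and every vector $\alpha$,
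\[
Z(e)+\lambda\big(\|e_i-\alpha\|^2-\|m(e)-\theta\alpha\|^2\big)\ge0 .
\]

\begin{proof}
By summing over coordinates, it suffices to treat $e\in\R^N$ and $\alpha\in\R$. Write $Z(e)=\lambda\|Fe\|^2$ for a matrix $F$. The hypothesis says that $|m(e)|\le\|(e_i,Fe)\|$. Hence there is a vector $(\theta,\xi)$ of norm at most $1$ with $m(e)=\theta e_i+\ip{\xi}{Fe}$ for all $e$. As $N\ge2$, the functional $m$ is not a multiple of $e\mapsto e_i$. So $\xi\ne0$ and $|\theta|<1$. By Cauchy--Schwarz,
\[
(m(e)-\theta\alpha)^2=\big(\theta(e_i-\alpha)+\ip{\xi}{Fe}\big)^2\le(e_i-\alpha)^2+\|Fe\|^2,
\]
which is the claim. \qed
\end{proof}

\section{Proof of Theorem 1}

Fix a round $t$ and let $\hat z$ be the table before it. For any $z$, put $e=z-\hat z$ and $\alpha_i=\Phi_i(y_i)-\hat z_i$. By \eqref{eq:local},
\[
z_i-\Phi_i(y_i)=e_i-\alpha_i,\qquad m(z)-y_i=m(e)-\theta_{it}\alpha_i .
\]
Lemma 3 and \eqref{eq:adm} therefore give $G_t(z)\ge0$ for all $z$.

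A nonnegative quadratic attains its minimum, so the new table $\hat z'$ is well defined. The quadratic part of $G_t$ is $Q_{\Lambda(t)}$, so
\[
G_t(z)=Q_{\Lambda(t)}(z-\hat z')+\min G_t\ge Q_{\Lambda(t)}(z-\hat z').
\]
At $z=z^*$, each term of the sum in \eqref{eq:global} is nonpositive, because $\Phi_i$ is nonexpansive. Thus
\[
Q_{\Lambda(t)}(z^*-\hat z')\le G_t(z^*)\le Q_{\Lambda(t-1)}(z^*-\hat z).
\]
By induction, the final table satisfies $Q_{\Lambda(T)}(z^*-\hat z)\le Q_{\mathbf 1}(z^*)$. Parts (a) and (c) of Lemma 1 turn this into the stated bound.

Suppose the entries of $\hat z$ lie in $\Ssp_{t-1}$. The fixed-point iteration for \eqref{eq:local}, started at $0$, stays in $\mathrm{cl}_i(\Ssp_{t-1})$. So $y_i$ and $\Phi_i(y_i)$ lie in $\Ssp_t$. The table $\hat z'$ is obtained by applying the pseudoinverse of the $N\times N$ matrix $Q_{\Lambda(t)}$ to a tuple of vectors in $\Ssp_t$. Its entries therefore lie in $\Ssp_t$, and FedCW is a span algorithm. \qed

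\section{Proof of Theorem 2}

We read the dual variables of \eqref{eq:value} as Gram matrices of the parts of $z^*$ that can be discovered in each round. Steps 2 and 3 show that the dual inequalities can all be made equalities. This is what lets us realize the dual solution by symmetric Hessians in Step 4. For matrices, $\ip\cdot\cdot$ is the trace inner product.

\medskip
\noindent\textbf{Step 1: Duality.}
By Lemma 1(a), $N(\chi^2-1)V(\A)$ is the value of the following program: maximize $\nu$ over $\nu$, $\lambda_{it}\ge0$ and $Z_{it}$ ($i\in\A(t)$), subject to \eqref{eq:adm} and $Q_{\Lambda(T)}\succeq\nu m^2$. Lemma 2(a) bounds the $\lambda_{it}$, and hence the $Z_{it}$, so the maximum is attained. Since $Q_{\mathbf 1}\succ0$, the program is strictly feasible: take $\nu=0$, $Z_{it}=\epsilon I$ with $\epsilon$ small, and much smaller $\lambda_{it}>0$. Strong duality therefore holds, and the dual optimum is attained.

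Fix an optimal primal and dual pair. Let $M^-_{it}$, $M^+_{it}$ and $M_t$ be the positive semidefinite multipliers of the three constraints in \eqref{eq:adm}, in that order. Let $M_{T+1}\succeq0$ be the multiplier of the terminal constraint. Define
\[
Y_{it}=\Big\langle q_i,\ M^+_{it}+\sum\nolimits_{s=t+1}^{T+1}M_s\Big\rangle,\qquad i\in\A(t).
\]
The Lagrangian equals
\begin{align*}
&\nu\big(1-\ip{m^2}{M_{T+1}}\big)+\sum_{t,\,i\in\A(t)}\ip{Z_{it}}{M^-_{it}+M^+_{it}-M_t}\\
&\qquad+\sum_{t,\,i\in\A(t)}\lambda_{it}Y_{it}+\sum_{t=1}^{T+1}\ip{Q_{\mathbf 1}}{M_t}.
\end{align*}
Consequently,
\begin{gather}
\ip{m^2}{M_{T+1}}=1,\qquad \sum\nolimits_t\ip{Q_{\mathbf 1}}{M_t}=N(\chi^2-1)V(\A),\label{eq:dual1}\\
M_t=M^-_{it}+M^+_{it},\qquad Y_{it}\le0,\qquad \lambda_{it}Y_{it}=0.\label{eq:dual2}
\end{gather}
In addition, each multiplier is orthogonal to the slack of its constraint.

Let $z^t=(z^t_1,\dots,z^t_N)$ be the columns of $X_t=M_t^{1/2}$, so that their Gram matrix is $M_t$. Since $0\preceq M^+_{it}\preceq M_t$, we can write $M^+_{it}=X_tB_{it}X_t$ with $0\preceq B_{it}\preceq I$. We apply operators to tuples entry by entry.

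\medskip
\noindent\textbf{Step 2: Signs.}
Suppose first that $\lambda_{it}>0$. Complementary slackness gives $\ip{Z_{it}+\lambda_{it}q_i}{M^+_{it}}=0$ and $\ip{Z_{it}}{M^-_{it}}=0$. Both $Z_{it}$ and $Z_{it}+\lambda_{it}q_i$ are positive semidefinite, so
\begin{equation}\label{eq:sign1}
\ip{q_i}{M^+_{it}}\le0\le\ip{q_i}{M^-_{it}} .
\end{equation}

Next put $\Lambda(T+1)=\Lambda(T)$, $\lambda_{i,T+1}=0$ and $H_t=H(\Lambda(t))$. The sequence $H_t$ is nondecreasing and starts at $1$. We claim that, whenever $1\le t\le T+1$ and $\lambda_{it}=0$,
\begin{equation}\label{eq:sign2}
\begin{aligned}
\Lambda_i(t)\le\chi H_{t-1}&\ \Longrightarrow\ \ip{q_i}{M_t}\ge0,\\
\Lambda_i(t)\ge\chi H_{t}&\ \Longrightarrow\ \ip{q_i}{M_t}\le0 .
\end{aligned}
\end{equation}
For $t\le T$, let $C_j=\Lambda_j(t-1)I+\lambda_{jt}B_{jt}$, omitting the second term if $j\notin\A(t)$. For a tuple $x$ of vectors in $\R^N$, consider
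\begin{align*}
\mathcal F(x)&=\sum_{j=1}^N\big(\ip{x_j}{C_jx_j}-\ip{m(x)}{C_jm(x)}\big)\\
&=\Big(Q_{\Lambda(t-1)}-\sum_{j\in\A(t)}Z_{jt}\Big)(x)\\
&\quad+\sum_{j\in\A(t)}\Big[Z_{jt}\big((I-B_{jt})^{1/2}x\big)+(Z_{jt}+\lambda_{jt}q_j)\big(B_{jt}^{1/2}x\big)\Big].
\end{align*}
The second expression shows that $\mathcal F\ge0$. By complementary slackness, it also shows that $\mathcal F(z^t)=0$. For $t=T+1$, take $C_j=\Lambda_j(T)I$ and $\mathcal F=Q_{\Lambda(T)}-\nu m^2$, which has the same two properties.

In both cases, $z^t$ minimizes $\sum_j\ip{x_j}{C_jx_j}$ among tuples with the same sum. Hence $C_jz^t_j=p$ for a single vector $p$, and
\[
\chi\,m(z^t)=\Big(\frac1N\sum\nolimits_jC_j^{-1}\Big)p .
\]
Since $\Lambda_j(t-1)I\preceq C_j\preceq\Lambda_j(t)I$, the symmetric matrix in parentheses has its spectrum in $[1/H_t,1/H_{t-1}]$. Therefore
\[
\chi H_{t-1}\|m(z^t)\|\le\|p\|\le\chi H_t\|m(z^t)\| .
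\]
If $\lambda_{it}=0$, then $\ip{q_i}{M_t}=\|p\|^2/\Lambda_i(t)^2-\|m(z^t)\|^2$. This proves \eqref{eq:sign2}.

\medskip
\noindent\textbf{Step 3: Making every $Y_{it}$ zero.}
By \eqref{eq:dual2}, only pairs with $i\in\A(t)$ and $\lambda_{it}=0$ need attention. For such a pair, we show that
\begin{equation}\label{eq:tail}
\sum\nolimits_{s>t}\ip{q_i}{M_s}\ge0 .
\end{equation}

\emph{Case $\Lambda_i(t)\le\chi H_t$.} If $\lambda_{is}=0$ for all $s>t$, every term is nonnegative by \eqref{eq:sign2}. Otherwise let $t'$ be the first round after $t$ with $\lambda_{it'}>0$. The sum equals
\[
\sum\nolimits_{t<s<t'}\ip{q_i}{M_s}+\ip{q_i}{M^-_{it'}}+Y_{it'} .
\]
The first part is nonnegative by \eqref{eq:sign2}, the second is nonnegative by \eqref{eq:sign1}, and $Y_{it'}=0$.

\emph{Case $\Lambda_i(t)>\chi H_t$.} Then $\Lambda_i(t)>1$, so there is a last round $t'<t$ with $\lambda_{it'}>0$. The sum equals
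\[
Y_{it'}-\ip{q_i}{M^+_{it'}}-\sum\nolimits_{t'<s\le t}\ip{q_i}{M_s}.
\]
Here $Y_{it'}=0$, and the subtracted terms are nonpositive by \eqref{eq:sign1} and \eqref{eq:sign2}. This proves \eqref{eq:tail}.

Now multiply $M^+_{it}$ and $B_{it}$ by a factor in $[0,1]$. The factor $0$ gives $Y_{it}\ge0$, by \eqref{eq:tail}, and the factor $1$ gives $Y_{it}\le0$. Some factor thus gives $Y_{it}=0$. This changes no $M_s$ and no other $Y_{js}$. We may therefore assume that all $Y_{it}$ vanish, while \eqref{eq:dual1} and $0\preceq B_{it}\preceq I$ still hold.

\medskip
\noindent\textbf{Step 4: The losses.}
Let $\R^d=E_1\oplus\dots\oplus E_{T+1}$ with $E_t=\R^N\oplus\R^N$, and place the vectors $z^t_j$ in the first summand of $E_t$. Set $z_j^*=\sum_tz_j^t$ and $w_*=m(z^*)$. For $i\in\A(t)$ and $B=B_{it}$, the standard dilation
\[
\Pi_{it}=\begin{pmatrix}B&(B-B^2)^{1/2}\\(B-B^2)^{1/2}&I-B\end{pmatrix}
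\]
is an orthogonal projection on $E_t$, and $\Pi_{it}z^t$ has Gram matrix $M^+_{it}$. Define
\[
W_{it}=E_1\oplus\dots\oplus E_{t-1}\oplus\ker\Pi_{it}.
\]
The identity $Y_{it}=0$ says that the projections of $z_i^*$ and $w_*$ onto $W_{it}^\perp$ have equal norms.

Fix $i$. The spaces $W_{it}$ increase along the rounds in which $i$ is available. They split $\R^d$ into orthogonal blocks: the first space, the successive orthogonal differences, and the complement of the last space. If $i$ is never available, the only block is $\R^d$. By taking differences of squared norms, the projections of $z_i^*$ and $w_*$ have equal norms on every block except possibly the first.

On each block other than the first, choose a reflection, or the identity, that maps the projection of $w_*$ to that of $z_i^*$. On the first block, use the identity. Let $O_i$ be the resulting symmetric orthogonal matrix. Then $\beta_i=z_i^*-O_iw_*$ lies in the first block. Define
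\[
f_i(w)=\frac{L-\mu}4\Big(\chi\|w\|^2-\ip{w}{O_iw}-2\ip{\beta_i}{w}\Big).
\]
Its Hessian $\frac{L+\mu}2I-\frac{L-\mu}2O_i$ has eigenvalues in $\{\mu,L\}$. Also $\Phi_i(w)=O_iw+\beta_i$, so $\Phi_i(w_*)=z_i^*$. Since $\sum_iz_i^*=N\chi w_*$, we get $\sum_i\nabla f_i(w_*)=0$. Thus $w_*$ minimizes $f$, and $z^*$ has its earlier meaning. Lemma 1(c) and \eqref{eq:dual1} give $R^2=V(\A)$.

\medskip
\noindent\textbf{Step 5: What an algorithm can reach.}
For $i\in\A(t)$, the space $W_{it}$ is a sum of blocks that includes the first. So $\nabla f_i$ maps it into itself. If $\Ssp_{t-1}\subseteq E_1\oplus\dots\oplus E_{t-1}$, it follows that
\[
\mathrm{cl}_i(\Ssp_{t-1})\subseteq W_{it}\subseteq E_1\oplus\dots\oplus E_t .
\]
By induction, $\Ssp_T$ is orthogonal to $E_{T+1}$. For every $w\in\Ssp_T$,
\[
\|w-w_*\|^2\ge\|m(z^{T+1})\|^2=\ip{m^2}{M_{T+1}}=1=R^2/V(\A).
\]
This completes the proof. \qed

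\section{Proof of Theorem 3}

\noindent\textbf{Part (i).}
Suppose first that all $b_i$ are finite, and put $\sigma_t=\ln(1+t/n)$. Assumption 2 at round $t-1$ gives $t(1-1/b_i)\le s_i(t-1)+t_0+1$. Since $n/b_i\ge t_0+1$, we obtain $(t+n)(1-1/b_i)\le s_i(t-1)+n$. Therefore
\begin{equation}\label{eq:window}
\sigma_t-h_i\le\sigma_{s_i(t-1)}\le\sigma_{s_i(t)}\le\sigma_t .
\end{equation}
If $\sigma_T<h_{max}$, the claimed bound exceeds $1$ and the output $0$ achieves it. Otherwise, let $[x]$ be the point of the interval $[0,\gamma(\sigma_T-h_{max})]$ nearest to $x$, and set
\[
u_i(t)=\Big[\gamma\Big(\sigma_{s_i(t)}+\frac{h_i-h_{max}}2\Big)\Big],\qquad c_t=\Big[\gamma\Big(\sigma_t-\frac{h_{max}}2\Big)\Big].
\]
Each $u_i$ starts at $0$, is nondecreasing, and changes only when client $i$ is available. The map $[\cdot]$ is $1$-Lipschitz. By \eqref{eq:window}, both $u_i(t-1)$ and $u_i(t)$ are thus within $\gamma h_i/2$ of $c_t$. Equation \eqref{eq:gamma} and Lemma 2(b) show that the weights are admissible. The weights and matrices of round $t$ use no later availability.

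By \eqref{eq:window}, every $u_i(T)$ equals $\gamma(\sigma_T-h_{max})$. So $P(\Lambda(T))=e^{-\gamma h_{max}}(1+T/n)^\gamma$, and Theorem 1 gives the bound.

If some $b_i$ are infinite, replace them by a large finite number, which only weakens Assumption 2. The root of \eqref{eq:gamma} tends to $\gamma$ as that number grows. Hence $\Err_T\le T^{-\gamma+o(1)}$.

\medskip
\noindent\textbf{Schedules for the lower bounds.}
We say that a client \emph{follows the grid} $o+h\mathbb Z$ if it is available exactly in the rounds $\lceil e^x\rceil$ with $x\in o+h\mathbb Z$. These include round 1. If $\lceil e^x\rceil\le t<\lceil e^{x+h}\rceil$, then $t<e^{x+h}$, so
\[
\tau(i,t)\le t-e^x\le(1-e^{-h})t .
\]
Assumption 2 thus holds for client $i$ whenever $0<h\le h_i$. A client that follows $h\mathbb Z$ is available in at most $1+(\ln T)/h$ rounds. Clients for which we specify no grid are always available.

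For any such schedule, take optimal weights. Theorem 2 and Lemma 2(a) give
\begin{equation}\label{eq:link}
-\ln\Err_T\le\ln V(\A)\le\ln N+\min\nolimits_iu_i(T).
\end{equation}

\noindent\textbf{Part (iii).}
Equation \eqref{eq:gamma} reads $k\phi(\gamma h/2)=N(\chi-1)$. The formula for $\gamma$ follows from $\phi(x)=2\sinh^2(x/2)$ and $\chi-1=2/(\kappa-1)$.

Let the $k$ stragglers follow $h\mathbb Z$. Split them into halves $S$ and $S'$, and write $\bar u_S$ and $\bar u_{S'}$ for the means of $u_i$ over the halves. In a round $t$ in which they are available, the hybrid that updates only $S$ is balanced. Jensen's inequality and \eqref{eq:pair} give
\[
k\,\phi\Big(\frac{\bar u_S(t)-\bar u_{S'}(t-1)}2\Big)\le N(\chi-1),
\]
so $\bar u_S(t)-\bar u_{S'}(t-1)\le\gamma h$. The same holds with the halves exchanged. Adding the two inequalities shows that the mean of $u_i$ over the stragglers grows by at most $\gamma h$ in that round. Hence $\min_iu_i(T)\le\gamma h+\gamma\ln T$, and \eqref{eq:link} gives the claim.

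\medskip
\noindent\textbf{Part (ii).}
Order the clients so that $h_1\ge\dots\ge h_N$. Put $\ell=\ln T$, $g_T=-(\ln\Err_T)/\ell\ge0$ and $g=\limsup_Tg_T$. We use two schedules.

In the first, client 1 follows $h_1\mathbb Z$. Lemma 2(a) gives $u_1(T)\le4r(1+\ell/h_1)$. By \eqref{eq:link}, $g\le4r/h_1$. So $g$ is finite and
\begin{equation}\label{eq:first}
\phi(gh_1/4)\le N(\chi-1).
\end{equation}

In the second, for each $j\le N/2$ with $h_{2j}>0$, clients $2j-1$ and $2j$ follow the grids $h_{2j}\mathbb Z$ and $h_{2j}/2+h_{2j}\mathbb Z$. For $s\in[0,\ell]$, let $U_i(s)=u_i(\lceil e^x\rceil)$, where $x$ is the last grid point of client $i$ with $x\le s$. For an always available client, let $U_i(s)=u_i(\lceil e^s\rceil)$. Then $U(s)$ is a hybrid of round $\lceil e^s\rceil$. It therefore has a center $c(s)$, which we choose piecewise constant:
\begin{equation}\label{eq:pointwise}
\sum\nolimits_i\phi\big(U_i(s)-c(s)\big)\le N(\chi-1).
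\end{equation}

Fix a pair, write $h=h_{2j}$, and let $T$ be large. Put $J=\lfloor2\ell/h\rfloor-1$. For $0\le l\le J$, let $I_l=[lh/2,(l+1)h/2)$, and let $\bar c_l$ be the mean of $c$ over $I_l$. On $I_l\cup I_{l+1}$, the function $U_{2j-1}$ is constant if $l$ is even, and $U_{2j}$ is constant if $l$ is odd. For each of the two clients, these unions are disjoint. Jensen's inequality and \eqref{eq:pair} give
\begin{equation}\label{eq:jensen}
\sum_{i=2j-1}^{2j}\int_0^\ell\phi(U_i-c)\,ds\ \ge\ h\sum_{l=0}^{J-1}\phi\Big(\frac{\bar c_{l+1}-\bar c_l}2\Big)\ \ge\ Jh\,\phi\Big(\frac{\bar c_J-\bar c_0}{2J}\Big).
\end{equation}

Let $i=2j-1$. On $I_0$ we have $U_i=u_i(1)\le4r$, so $\bar c_0\le5r$. At most one grid point of client $i$ lies in $(Jh/2,\ell]$, so $\bar c_J\ge u_i(T)-5r$. By \eqref{eq:link},
\[
\bar c_J-\bar c_0\ge g_T\ell-\ln N-10r .
\]
Also $Jh=2\ell-\mathcal O(1)$. Sum \eqref{eq:jensen} over the pairs, use \eqref{eq:pointwise}, divide by $\ell$, and let $T\to\infty$ along a sequence with $g_T\to g$. This gives $2\sum_{j\le N/2}\phi(gh_{2j}/4)\le N(\chi-1)$. Since $h_{2j+1}\le h_{2j}$, it follows that
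\[
\sum\nolimits_{i\ge2}\phi(gh_i/4)\le N(\chi-1).
\]
Add \eqref{eq:first}. The power series of $\phi$ shows that $\phi(x/\sqrt2)\le\phi(x)/2$, so
\[
\sum\nolimits_i\phi\Big(\frac{gh_i}{4\sqrt2}\Big)\le N(\chi-1)=\sum\nolimits_i\phi\Big(\frac{\gamma h_i}2\Big).
\]
Hence $g\le2\sqrt2\,\gamma$. \qed

\section{Proof of Theorem 4}

The left side of \eqref{eq:delta} equals $\frac1N\sum_{k=1}^N\cosh\big((k-\frac{N+1}2)\delta\big)$, which is strictly increasing in $\delta>0$.

\medskip
\noindent\textbf{The cyclic schedule.}
Put $u_i(t)=\delta\min\{s_i(t),T-N+1\}$. Up to order, $u(t)$ is the progression $\delta(t-N+1),\dots,\delta t$, clipped to the interval $[0,\delta(T-N+1)]$. The progression is balanced by \eqref{eq:delta}. Clipping its center as well shows that $u(t)$ is balanced. So $Q_{\Lambda(t)}\succeq0$ for all $t$.

Only one client is available in each round, so $Z_{it}=Q_{\Lambda(t-1)}$ satisfies \eqref{eq:adm}. All coordinates of $u(T)$ equal $\delta(T-N+1)$. Hence $V(\A)\ge e^{\delta(T-N+1)}$.

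\medskip
\noindent\textbf{Any schedule with at most one client per round.}
Take optimal weights, and let $u_{(1)}(t)\le\dots\le u_{(N)}(t)$ be the sorted coordinates of $u(t)$. At most one coordinate changes per round, so $u_{(k)}(t+1)\le u_{(k+1)}(t)$ for $k<N$.

Let $\bar u_k=\frac1T\sum_{t=0}^{T-1}u_{(k)}(t)$ and $x=u_{(1)}(T)/T$. Then
\[
\bar u_{k+1}-\bar u_k\ge\frac1T\sum_{t=0}^{T-1}\big(u_{(k)}(t+1)-u_{(k)}(t)\big)=\frac{u_{(k)}(T)}T\ge x .
\]
Balanced vectors form a convex set that is invariant under permutations, so $\bar u$ is balanced. Applying \eqref{eq:pair} to the coordinates $k$ and $N+1-k$ gives
\[
\frac1N\sum_{k=1}^N\cosh\Big(\Big(k-\frac{N+1}2\Big)x\Big)\le\chi .
\]
Thus $x\le\delta$, and Lemma 2(a) gives $V(\A)\le Ne^{\delta T}$. \qed

\end{document}
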